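# Modular Adaptive Safety-Critical Control without Inflated Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops safety filters that enforce a high relative degree constraint exactly on a nonlinear system with unknown parameters. They accept any locally bounded parameter estimate and need no bound on its error. We assume exact state measurements and unconstrained inputs. Our main result allows unmatched parameters and any initial state that strictly satisfies the constraint, provided the input enters the barrier condition through a known, nonvanishing coefficient. For any chosen $\eta>0$, the certainty equivalence barrier condition is tightened by at most $1+\eta$ times the discounted peak of its actual error, plus an exponentially decaying initial term. Along bounded trajectories with bounded, uniformly continuous estimates, the filtered input approaches that of the filter that knows the parameters, even if the estimates do not converge. An example shows that $\eta=0$ is impossible for controllers that are bounded near the initial state.

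## I. Introduction

A modular adaptive controller [1] is designed separately from the estimator that supplies its parameters. Cohen and Belta [2] brought this idea to safety-critical control by combining high order control barrier functions (HOCBFs) [3] with input-to-state safety (ISSf). Their main safety theorem [2, Thm. 2] renders an *inflated* safe set forward invariant, where the inflation grows with the peak estimation error. It requires that the parameters appear no earlier than the input when the constraint is differentiated. They leave open how the convergence of the estimator is related to safety.

Later work has widened the scope of this result. Lyu et al. [4] treat unmatched parameters in strict-feedback systems, with a violation that is bounded and decays. ISSf backstepping for unmatched uncertainty is developed in [5], and modular inverse optimal filters in [6]. Exact safety is obtained in [7]–[10] from specific update laws, and in [11], [12] from known bounds. The closest result to ours is that of Wang, Xiao and Zhang [13] (see also [14]). Their reciprocal barrier terms give exact safety under unmatched disturbances of unknown size, including nondifferentiable ones that we do not consider. These terms tighten the barrier condition even when the model is correct, and they restrict the admissible initial states. Each of these methods therefore has at least one of three drawbacks: 1) the constraint may be violated [2], [4]–[6]; 2) an update law or an error bound is prescribed [7]–[12]; 3) the tightening does not vanish with the actual error [2], [13], [14].

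We make three contributions. First, under the barrier hypotheses of [2], we remove the inflation for initial states at which the last barrier function is positive (Theorem 1). Second, we remove all three drawbacks for unmatched parameters and arbitrary relative degree, assuming a known, nonvanishing control coefficient (Theorem 2 and Corollary 1). Safety then needs no convergence of the estimator, whose error determines only the size of the margin, with gain $1+\eta$. To our knowledge, no earlier filter combines exact safety in this setting with a margin that is linear in an error of unknown size. Finally, we prove that the gain cannot be lowered to one (Theorem 3).

Several ingredients are borrowed. Theorem 1 adapts the mechanism of funnel control [15], [16], whose connection to barrier functions is studied in [17]. Theorem 2 uses a high-gain observer to recover nominal behavior, in the spirit of [18], and raises its gain at threshold crossings, as in [19]. The new elements are a gain update based on the measured time between crossings, which prevents overestimation, and a small surplus that pays for all of the observer's lag.

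Sec. II states the problem. Secs. III and IV treat matched and unmatched parameters. Sec. V gives examples, including the lower bound, and Sec. VI concludes.

## II. Preliminaries and Problem Formulation

*Notation:* We write $[s]_+=\max\{s,0\}$, $\|\cdot\|$ for the Euclidean norm, and $L_f$ for the Lie derivative in $x$ along $f$. The class $\mathcal K_\infty^e$ consists of the increasing homeomorphisms of $\mathbb R$ that fix $0$. For $\lambda>0$, the discounted peak and the $j$-fold integral of a signal $v$ are
$$\|v\|_{\lambda,t}=\sup_{0\le s\le t}e^{-\lambda(t-s)}\|v(s)\|,\qquad I^j[v](t)=\int_0^t\frac{(t-s)^{j-1}}{(j-1)!}v(s)\,ds .$$

### A. High order safety filters

Consider the system
$$\dot x=f(x)+F(x)\theta+g(x)u,\tag{1}$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, unknown constant $\theta\in\mathbb R^p$, and constraint set $\mathcal S=\{x\mid h(x)\ge0\}$. An *estimate* is any measurable, locally bounded signal $\hat\theta:\mathbb R_{\ge0}\to\mathbb R^p$, such as the signal produced by an online estimator. Its error is $\tilde\theta=\theta-\hat\theta$.

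Given $r\ge1$ and locally Lipschitz $\alpha_i\in\mathcal K_\infty^e$, define for $\vartheta\in\mathbb R^p$
$$\psi_0=h,\qquad \psi_i(x,\vartheta)=L_f\psi_{i-1}+L_F\psi_{i-1}\vartheta+\alpha_i(\psi_{i-1}),\quad 1\le i\le r.$$
We assume that $f,F,g$ are locally Lipschitz, and that all Lie derivatives used exist and are locally Lipschitz. Under each of our two assumptions below, $b:=L_g\psi_{r-1}$ does not depend on $\vartheta$. Put
$$\Psi(x,\vartheta,u)=\psi_r(x,\vartheta)+b(x)u .$$
The HOCBF condition is $\Psi(x,\theta,u)\ge0$. Using $\hat\theta$ in place of $\theta$ changes its left side by the *prediction error*
$$w(t)=\psi_r(x(t),\hat\theta(t))-\psi_r(x(t),\theta).$$

For a locally Lipschitz nominal controller $u_d(x,\hat\theta)$ and a *margin* $\mu$, we use the quadratic program (QP)
$$\min_u\ \tfrac12\|u-u_d\|^2\quad\text{s.t.}\quad\Psi(x,\hat\theta,u)\ge\mu .\tag{2}$$
Where $b\ne0$, its solution is
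$$u=u_d+[\mu-\Psi(x,\hat\theta,u_d)]_+\,b^\top/\|b\|^2.\tag{3}$$
Let $u^\star$ be the output of the *known-parameter filter*, which imposes $\Psi(x,\theta,u)\ge0$ at the same state and nominal input. This is (2) with $\mu=w$, so
$$\|u-u^\star\|\le|\mu-w|/\|b\|.\tag{4}$$

### B. Input-to-state safety

**Assumption 1** (matched parameters). $L_gL_f^ih\equiv0$ and $L_FL_f^ih\equiv0$ for $0\le i\le r-2$.

In this case $\psi_0,\dots,\psi_{r-1}$ do not depend on $\vartheta$, and we set $\mathcal C=\bigcap_{i<r}\{\psi_i\ge0\}\subset\mathcal S$. An *ISSf-HOCBF* in the sense of [2] satisfies, for some $\varepsilon>0$,
$$\sup_u\Psi(x,\vartheta,u)>\|L_F\psi_{r-1}(x)\|^2/\varepsilon\qquad\forall(x,\vartheta),\tag{5}$$
together with a regular value condition that we will not need. The filter of [2] is (2) with $\mu=\|L_F\psi_{r-1}\|^2/\varepsilon$. For $\alpha_i(s)=\lambda s$, $x(0)\in\mathcal C$ and $\|\tilde\theta\|_\infty\le\delta$, the guarantee in [2, Thm. 2] is $h(x(t))\ge-\varepsilon\delta^2/(4\lambda^r)$.

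**Problem 1.** Without a bound on $\tilde\theta$, construct a margin that keeps $x$ in $\mathcal S$ for every estimate and is comparable in size to the actual error.

## III. Modular Safety with Matched Parameters

In this section we stay within the setting of [2]. Let $y_0=\psi_{r-1}(x(0))>0$ and fix $K,\lambda>0$. On $\{\psi_{r-1}>0\}$ define
$$\sigma(y)=\int_y^{y_0}\frac{ds}{\alpha_r(s)},\qquad \rho(x,t)=Ke^{-\lambda t}\big[\sigma(\psi_{r-1}(x))-t\big]_+ .$$
Thus $\rho$ is positive only when $\psi_{r-1}$ has fallen below the solution of $\dot y=-\alpha_r(y)$ from $y_0$.

**Theorem 1.** *Let Assumption 1 and (5) hold, and let $x(0)\in\mathcal C$ with $\psi_{r-1}(x(0))>0$. With $\mu=\|L_F\psi_{r-1}\|\rho$, the QP (2) has a locally Lipschitz solution on $\{\psi_{r-1}>0\}$. For every $\theta$ and every estimate, the maximal closed-loop solution satisfies*
$$x(t)\in\mathcal C,\qquad \rho(x(t),t)\le\|\tilde\theta\|_{\lambda,t}.$$
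*It exists for all $t\ge0$ unless $x$ becomes unbounded in finite time.*

*Proof.* Suppose $b(x)=0$. Since (5) holds for all $\vartheta$, we have $L_F\psi_{r-1}(x)=0$ and $\Psi>0=\mu$ there. Hence $u=u_d$ near such points. Elsewhere (3) applies, which proves the first claim.

Let $y=\psi_{r-1}(x)$ and $S(t)=\sigma(y(t))-t$. Then $S(0)=0$ and
$$\dot S=-\frac{\dot y+\alpha_r(y)}{\alpha_r(y)}=-\frac{\Psi(x,\hat\theta,u)+L_F\psi_{r-1}\tilde\theta}{\alpha_r(y)}\le-\frac{\|L_F\psi_{r-1}\|}{\alpha_r(y)}\big(\rho-\|\tilde\theta\|\big).$$
Fix $T$ in the interval of existence and put $\Theta=e^{\lambda T}\|\tilde\theta\|_{\lambda,T}$. On $[0,T]$, the inequality $KS>\Theta$ implies $\rho>\|\tilde\theta\|$ and so $\dot S\le0$. Therefore $KS\le\Theta$ on $[0,T]$, which gives the bound on $\rho$.

We also obtain $\sigma(y)\le T+\Theta/K$. Since $\alpha_r$ is locally Lipschitz, $\sigma(y)\to\infty$ as $y\downarrow0$. So $y$ is bounded away from zero on bounded intervals, and the solution continues while $x$ is bounded. Finally, $\psi_i\ge0$ gives $\dot\psi_{i-1}\ge-\alpha_i(\psi_{i-1})$ and hence $\psi_{i-1}\ge0$, successively for $i=r-1,\dots,1$. ∎

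The margin never exceeds the value $\|L_F\psi_{r-1}\|\,\|\tilde\theta\|_\infty$ that a robust filter would use if it were told the peak error.

## IV. Modular Safety with Unmatched Parameters

We now drop Assumption 1. The signals $\psi_j(x,\theta)$ with $j\ge1$ may then be unknown, so the margin must be built from $h(x)$. From here on, $\alpha_i(s)=\lambda s$ for an arbitrary $\lambda>0$.

**Assumption 2.** $L_g\psi_i(\cdot,\vartheta)\equiv0$ for all $\vartheta$ and $0\le i\le r-2$. Moreover, $b=L_g\psi_{r-1}$ is independent of $\vartheta$ and nonzero on $\mathcal S$.

This holds under Assumption 1 if $L_gL_f^{r-1}h\neq0$ on $\mathcal S$. It also holds for the parametric strict-feedback systems of [4] with $h=x_1$.

The design uses two constants $A,B\ge1$ that depend only on $r$. By equivalence of norms, choose $A$ such that
$$\max_{j<r}|a_j|\le A\max_{s\in[0,1]}\Big|\sum_{j<r}a_js^j/j!\Big|\qquad\forall a\in\mathbb R^r.\tag{6}$$
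The system $\dot X_j=X_{j+1}-\binom r{j+1}X_0$, $0\le j<r$, with input $X_r$, has characteristic polynomial $(s+1)^r$. Choose $B$ such that its solutions satisfy
$$\max_{j<r}|X_j(t)|\le B\Big(\max_{j<r}|X_j(0)|+\sup_{[0,t]}|X_r|\Big).\tag{7}$$
Set $\Lambda=2\cdot8^rAB$.

**Definition 1.** Given $\ell_0,d_0>0$ and $\kappa_0\in(0,1]$, the *margin generator* runs in phases $[t_k,t_{k+1})$, where $t_0=0$. Put
$$\kappa_k=2^{-k}\kappa_0,\qquad d_k=4^{-rk}d_0,\qquad N_k=d_k\ell_k^r,\qquad \omega_k=\kappa_k\ell_k .$$
In phase $k$, with $\hat y_r:=\Psi(x,\hat\theta,u)$,
$$\begin{aligned}\dot{\hat y}_j&=-\lambda\hat y_j+\hat y_{j+1}-\tbinom r{j+1}\ell_k^{j+1}(\hat y_0-h(x)),\qquad 0\le j<r,\\ \dot{\hat w}&=-\lambda\hat w+\omega_k\big(\ell_k^r(\hat y_0-h(x))-\hat w\big),\\ \mu&=\hat w+2\kappa_kN_ke^{-\lambda t}.\end{aligned}\tag{8}$$
Initially $\hat y_j(0)=[\psi_j(x(0),\hat\theta(0))]_+$ for $j<r$, and $\hat w(0)=0$. The phase ends at the first time $t_{k+1}$, if there is one, at which $|\hat y_0-h(x)|=d_ke^{-\lambda t}$. Then $\hat y_0$ is reset to $h(x)$, the other states are kept, and
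$$\ell_{k+1}=\Lambda\max\{\ell_k,\ 1/(t_{k+1}-t_k)\}.\tag{9}$$

The generator has $r+1$ differential equations, regardless of $n$ and $p$. Since $\Lambda\ge16$,
$$N_{k+1}\ge4N_k,\qquad\omega_{k+1}\ge8\omega_k,\qquad\sum_{i\le k}\kappa_iN_i\le2\kappa_kN_k.\tag{10}$$

Consider any solution of (1) on an interval $[0,T)$, with $h(x(0))>0$ and a measurable, locally bounded input. Let $y_j=\psi_j(x,\theta)$ for $j<r$ and $y_r=\Psi(x,\theta,u)$. Assumption 2 gives $\dot y_j=-\lambda y_j+y_{j+1}$. The scaled errors $z_j=e^{\lambda t}(\hat y_j-y_j)$ therefore satisfy $z_r=e^{\lambda t}w$ and, in phase $k$,
$$\dot z_j=z_{j+1}-\tbinom r{j+1}\ell_k^{j+1}z_0\quad(j<r),\qquad z_0(t_k)=0,\qquad|z_0|\le d_k.\tag{11}$$
The errors $z_1,\dots,z_{r-1}$ are continuous across resets. Define
$$W=d_0\max_{1\le j<r}\big(|z_j(0)|/d_0\big)^{r/j},\qquad M(t)=\sup_{[0,t]}|z_r|+W+N_0,$$
with $W=0$ if $r=1$. The next lemma shows that (9) overestimates the error by at most a fixed factor.

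**Lemma 1.** *Under Assumption 2, there is $C\ge1$, depending only on $r$, such that throughout every phase $k$,*
$$N_k\le CM(t),\qquad Z_k(t):=\max_{j<r}\ell_k^{r-j}|z_j(t)|\le CM(t).$$
*In particular, only finitely many phases occur on any interval on which $M$ is bounded.*

*Proof.* At the end of a phase, values are understood as left limits. For $s,t$ in phase $k$, repeated integration of (11) gives
$$\Big|z_0(s)-\sum_{j<r}z_j(t)\frac{(s-t)^j}{j!}\Big|\le d_k\big((1+\ell_k|s-t|)^r-1\big)+M(\max\{s,t\})\,|s-t|^r.\tag{12}$$

*Step 1: the error at the start of a phase.* We use an interpolation argument of Landau–Kolmogorov type. Let $k\ge1$ and $0<a\le\Lambda/\ell_k$. By (9), $a\le t_k-t_{k-1}$ and $\ell_{k-1}a\le1$. Apply (12) in phase $k-1$ with $t=t_k$ and $s\in[t_k-a,t_k]$. On this interval the polynomial in (12) is bounded in absolute value by $2^rd_{k-1}+M(t_k)a^r$. Since $d_{k-1}=4^rd_k$, (6) gives
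$$a^j|z_j(t_k)|\le A\big(8^rd_k+M(t_k)a^r\big),\qquad1\le j<r.\tag{13}$$

*Step 2: a phase ends only if $N_k$ is small.* Taking $a=\Lambda/\ell_k$ in (13) yields
$$Z_k(t_k)\le N_k/(2B)+A\Lambda^{r-1}M(t_k).$$
This also holds for $k=0$, because $\ell_0^{r-j}|z_j(0)|\le N_0^{1-j/r}W^{j/r}\le M(0)$ for $1\le j<r$. Apply (7) to $X_j=\ell_k^{r-j}z_j$ in the time variable $\ell_k(t-t_k)$. With $B_1=B(1+A\Lambda^{r-1})$, we obtain
$$Z_k(t)\le N_k/2+B_1M(t).\tag{14}$$
If phase $k$ ends, then $Z_k\ge N_k$ at its end, and hence
$$N_k\le2B_1M(t_{k+1}).\tag{15}$$

*Step 3: a phase cannot be too short.* Suppose phase $k$ ends. Put $\Delta=t_{k+1}-t_k$ and
$$\bar\ell=\big((N_k+M(t_{k+1}))/d_k\big)^{1/r}\ge\ell_k .$$
Then $|z_j(t_k)|\le A_1d_k\bar\ell^{\,j}$ with $A_1=A(8^r+1)$. For $k\ge1$ this follows from (13) with $a=1/\bar\ell$, and for $k=0$ from the definition of $W$. If $\bar\ell\Delta\le1$, then (12) with $t=t_k$ and $s=t_{k+1}$ gives
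$$1\le A_1\sum_{j=1}^{r-1}(\bar\ell\Delta)^j+(1+\bar\ell\Delta)^r-1+(\bar\ell\Delta)^r\le A_2\bar\ell\Delta,\qquad A_2:=rA_1+2^r .$$
Thus $1/\Delta\le A_2\bar\ell$, which is also true if $\bar\ell\Delta>1$. By (9) and (15),
$$N_{k+1}\le d_k(\Lambda A_2\bar\ell)^r\le CM(t_{k+1}),\qquad C:=(\Lambda A_2)^r(2B_1+1).$$
Together with $N_0\le M(0)$, this proves the bound on $N_k$. The bound on $Z_k$ follows from (14) and $C\ge2B_1$. The last claim follows from $N_k\ge4^kN_0$. ∎

The generator is therefore defined on all of $[0,T)$. Given $\eta\in(0,1]$, choose any $\ell_0>0$ and set
$$\kappa_0=\frac{\eta}{6C},\qquad d_0=\frac{h(x(0))\,\kappa_0^{2r-1}}{4(r!\,G)^r},\qquad G=2^r+1.\tag{16}$$
None of these choices involves $\theta$. We can now state the main result.

**Theorem 2.** *Let Assumption 2 hold, let $h(x(0))>0$, and let $\mu$ be given by Definition 1 and (16). Take any $\theta$, any estimate, and any solution of (1) on $[0,T)$ whose measurable, locally bounded input satisfies $\Psi(x,\hat\theta,u)\ge\mu$. Then:*

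1. *For all $t\in[0,T)$, $\ h(x(t))\ge\frac12h(x(0))e^{-\lambda t}>0$.*
2. *For all $t\in[0,T)$,*
$$|\mu(t)|\le(1+\eta)\|w\|_{\lambda,t}+\eta(W+N_0)e^{-\lambda t}.\tag{17}$$
3. *If $T=\infty$ and $w$ is bounded and uniformly continuous, then $\mu(t)-w(t)\to0$.*

*Proof.* Write $\ell,\kappa,N,\omega$ for the piecewise constant signals with values $\ell_k,\kappa_k,N_k,\omega_k$. The function $\nu=e^{\lambda t}\hat w$ satisfies
$$\dot\nu=\omega(\ell^rz_0-\nu),\qquad\nu(0)=0.\tag{18}$$
Since $|\ell^rz_0|\le N$ and $N$ is nondecreasing, $|\nu|\le N_k$ up to the end of phase $k$.

*Part 1.* Fix $t$ in phase $k$ and put $\tau_i=\ell_i(t-t_i)$ for $i\le k$. Multiply the observer equations in (8) by $e^{\lambda t}$ and integrate them. We have $\hat y_0(0)=h(x(0))$, $\hat y_j(0)\ge0$ for $j<r$, and $e^{\lambda t}\hat y_r\ge\nu+2\kappa N$. The reset that ends phase $i$ changes $e^{\lambda t}\hat y_0$ by $\pm d_i$, and $|z_0(t)|\le d_k$. Hence
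$$e^{\lambda t}h(x(t))\ge h(x(0))-\sum_{i\le k}d_i-\sum_{j=1}^{r-1}\tbinom rjI^j[\ell^jz_0]-I^r[\ell^rz_0-\nu]+I^r[2\kappa N].\tag{19}$$

We bound the integrals in turn. By (11), $|I^j[\ell^jz_0]|\le\sum_{i\le k}d_i\tau_i^j$. By (18), $\ell^rz_0-\nu=\dot\nu/\omega$, whose integral over $[0,s]$ has absolute value at most $\sum_{i:\,t_i\le s}2N_i/\omega_i$. Integrating $r-1$ more times gives
$$|I^r[\ell^rz_0-\nu]|\le\sum_{i\le k}2d_i\tau_i^{r-1}/\kappa_i .$$
By (10), $2\kappa(s)N(s)\ge\sum_{i:\,t_i\le s}\kappa_iN_i$, so
$$I^r[2\kappa N]\ge\sum_{i\le k}\kappa_id_i\tau_i^r/r! .$$
Substituting into (19) and using $\kappa_i\le1$, we find
$$e^{\lambda t}h(x(t))\ge h(x(0))-\sum_{i\le k}d_i\left[\frac G{\kappa_i}\max\{1,\tau_i\}^{r-1}-\frac{\kappa_i\tau_i^r}{r!}\right].$$
The bracket is nonpositive if $\tau_i\ge r!\,G/\kappa_i^2$. Otherwise it is at most $(r!\,G)^r\kappa_i^{1-2r}$. Since $d_i\kappa_i^{1-2r}=2^{-i}d_0\kappa_0^{1-2r}$, the sum is at most $2(r!\,G)^rd_0\kappa_0^{1-2r}=h(x(0))/2$.

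*Part 2.* The last equation of (11) gives $\ell^rz_0=z_r-\dot z_{r-1}$ within each phase. Hence $\nu=\bar\nu+q$, where $\bar\nu$ and $q$ are continuous, vanish at $0$, and satisfy
$$\dot{\bar\nu}=\omega(z_r-\bar\nu),\qquad\dot q=-\omega(q+\dot z_{r-1})$$
within each phase. The first equation gives $|\bar\nu(t)|\le\sup_{[0,t]}|z_r|$. For the second, integration by parts in phase $k$ gives
$$q(t)=e^{-\omega_k(t-t_k)}\big(q(t_k)+\omega_kz_{r-1}(t_k)\big)-\omega_kz_{r-1}(t)+\omega_k^2\int_{t_k}^te^{-\omega_k(t-s)}z_{r-1}(s)\,ds .$$
By Lemma 1, $\omega_k|z_{r-1}|\le C\kappa_kM$. Thus $|q(t)|\le|q(t_k)|+2C\kappa_kM(t)$, and by induction
$$|q(t)|\le2C\sum_{i\le k}\kappa_iM(\min\{t,t_{i+1}\})\le4C\kappa_0M(t),\tag{20}$$
where $t_{k+1}=\infty$ if phase $k$ does not end. Lemma 1 also gives $2\kappa_kN_k\le2C\kappa_kM(t)$. Since $e^{\lambda t}\mu=\bar\nu+q+2\kappa N$, we conclude that
$$e^{\lambda t}|\mu(t)|\le\sup_{[0,t]}|z_r|+6C\kappa_0M(t),$$
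which is (17).

*Part 3.* Here $e^{-\lambda t}M(t)\le M_\infty:=\|w\|_\infty+W+N_0$.

Suppose first that there are infinitely many phases. Then $t_k\to\infty$ by Lemma 1, and $\omega_k\to\infty$ by (10). In phase $k$ we have $2\kappa_kN_ke^{-\lambda t}\le2C\kappa_kM_\infty$, which tends to zero. By (20) and dominated convergence,
$$e^{-\lambda t}|q(t)|\le2CM_\infty\sum_{i\ge0}\kappa_ie^{-\lambda[t-t_{i+1}]_+}\to0 .$$
The remaining part of $\mu$ is $\bar w=e^{-\lambda t}\bar\nu$. It satisfies $\dot{\bar w}=\omega(w-\bar w)-\lambda\bar w$ and $|\bar w|\le\|w\|_\infty$. Fix $a>0$. Since $\omega$ is nondecreasing, variation of constants on $[t-a,t]$ gives
$$|\bar w(t)-w(t)|\le2\|w\|_\infty e^{-a\,\omega(t-a)}+\sup_{s\in[t-a,t]}|w(s)-w(t)|+\frac{\lambda\|w\|_\infty}{\omega(t-a)} .$$
Letting $t\to\infty$ and then $a\to0$ proves $\mu-w\to0$.

Suppose instead that phase $k$ never ends. Then $|\mu|\le3N_ke^{-\lambda t}\to0$, so it remains to show that $w\to0$. Let $\zeta_j=e^{-\lambda t}z_j$, so that $\zeta_r=w$. These functions are bounded by Lemma 1, and $\zeta_0\to0$. For $j<r$ and $t\ge t_k$,
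$$\dot\zeta_j=-\lambda\zeta_j+\zeta_{j+1}-\tbinom r{j+1}\ell_k^{j+1}\zeta_0 .$$
Thus $\zeta_0,\dots,\zeta_{r-1}$ are Lipschitz and their derivatives are uniformly continuous. By Barbalat's lemma, $\zeta_j\to0$ implies $\dot\zeta_j\to0$ and hence $\zeta_{j+1}\to0$. Induction gives $w\to0$. ∎

Inputs satisfying the hypothesis of Theorem 2 are supplied by the QP (2). The following corollary describes that closed loop.

**Corollary 1.** *Let Assumption 2 hold, let $h(x(0))>0$, and apply (3) with the margin of Theorem 2. For every $\theta$ and every estimate there is a unique maximal solution, and it remains in $\mathcal S$. Moreover:*

1. *The solution exists for all $t\ge0$, with no accumulation of resets, unless $x$ becomes unbounded in finite time.*
2. *Finite escape does not occur if, on $\mathcal S$, the functions $g$ and $1/\|b\|$ are bounded and $f,F,u_d(\cdot,\vartheta),\psi_r(\cdot,\vartheta)$ grow at most linearly, locally uniformly in $\vartheta$.*
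3. *If $x$ and $\hat\theta$ are bounded, then so is $u$. If $\hat\theta$ is also uniformly continuous, then $u-u^\star\to0$.*
4. *If $x$ is bounded and $\|\tilde\theta(t)\|=O(e^{-\beta t})$ with $\beta>0$, then $\|u-u^\star\|=O(e^{-\min\{\beta,\lambda\}t})$. If in addition $\beta\ge\lambda$, there are finitely many resets.*

*Proof.* Within a phase, the closed loop is measurable in $t$ and locally Lipschitz in the state on $\{b\ne0\}$. Joining the phases gives a unique maximal solution on some $[0,T)$, and Theorem 2 keeps it in $\mathcal S$.

Suppose $T<\infty$ and $x$ is bounded. Then $M$ is bounded, so there are finitely many phases and the generator states are bounded. The closure of the trajectory is a compact subset of $\mathcal S$, on which $b\neq0$. The solution therefore extends beyond $T$, a contradiction. This proves 1).

Under the conditions of 2), (3) and (17) give $\|\dot x(t)\|\le c(1+\sup_{[0,t]}\|x\|)$ on bounded time intervals. Gronwall's inequality excludes finite escape.

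In 3), $w$ is bounded, hence so are $\mu$, $u$ and $\dot x$. If $\hat\theta$ is uniformly continuous, then so is $w$, and the claim follows from Theorem 2 and (4).

In 4), $|w|=O(e^{-\beta t})$ because $\psi_r$ is polynomial in $\vartheta$. The rate follows from (17) and (4). If $\beta\ge\lambda$, then $M$ is bounded and Lemma 1 applies. ∎

**Remark 1.** The exponentially convergent estimators of [2, Lemma 1] satisfy the condition on $\tilde\theta$ in part 4), while part 3) needs neither excitation nor convergence. As in [2, Thm. 2], boundedness of $x$ is not guaranteed in general. The constants in (16) are not optimized, and the initial term in (17) can be large when $\eta$ is small. The margin jumps at resets, the thresholds tend to zero, and $\ell_k$ may grow without bound. We claim no robustness to measurement noise.

## V. Examples

### A. Stopping at a wall in unknown wind

Let $\dot x_1=x_2+\theta$, $\dot x_2=u$ and $h=x_1$, with $x_1(0)>0$. For $r=2$, Assumption 1 fails and Assumption 2 holds, with
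$$\Psi(x,\vartheta,u)=u+2\lambda(x_2+\vartheta)+\lambda^2x_1,\qquad w=-2\lambda\tilde\theta .$$
Let $u_d=-2\lambda(x_2+\hat\theta)-\lambda^2(x_1-x_g)$, where the goal $x_g\le0$ lies on or behind the wall. Under (2),
$$(d/dt+\lambda)^2x_1=\max\{\lambda^2x_g,\mu\}-w .$$
With the margin of Theorem 2, (17) shows that $x$ is bounded for every bounded estimate.

Now let $\theta<0$ and $\hat\theta\equiv0$, so the estimator never learns. A constant margin $\mu\ge0$ gives $x_1\to(\mu-w)/\lambda^2$. It therefore either crosses the wall or stops short of it, unless it happens to equal $w$. With the margin of Theorem 2, $x_1(t)>0$ for all $t$ and $x_1(t)\to0$, for every such $\theta$.

### B. The gain in (17) cannot be one

Let $r\ge2$, and let $\varphi$ solve $(d/ds+\lambda)^{r-1}\varphi=1$ with zero initial data. Consider
$$\begin{aligned}\dot x_1&=-\lambda x_1+x_2-\varphi(x_{r+1})\theta,&\qquad\dot x_i&=-\lambda x_i+x_{i+1}\quad(1<i<r),\\ \dot x_r&=-\lambda x_r+u,&\dot x_{r+1}&=1,\end{aligned}\tag{21}$$
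with $h=x_1$, $x(0)=(1,0,\dots,0)$ and $\hat\theta\equiv0$. Direct differentiation gives $\Psi(x,\vartheta,u)=u-\vartheta$ and $\psi_j(x(0),\vartheta)=0$ for $1\le j<r$. So Assumption 2 holds, $w\equiv\theta$ and $W=0$. By Theorem 2, the input $u=\mu$ is safe and satisfies $|u|\le(1+\eta)|\theta|+\eta N_0$.

Call a controller *bounded near $x(0)$* if there are $U,\delta_0>0$, independent of $\theta$, such that $|u(t)|\le U$ as long as every coordinate of $x$ has stayed within $\delta_0$ of its initial value. Every continuous static or finite-dimensional dynamic state feedback that does not use $\theta$ has this property. So does $u=\mu$, since for small $\delta_0$ the generator is still in its first phase.

**Theorem 3.** *Let $r\ge2$. Suppose a controller is bounded near $x(0)$ and, for every $\theta>0$, produces a solution of (21) on $[0,1]$ with $h\ge0$. Then there is $\eta_0>0$ such that $\sup_{[0,1]}u>(1+\eta_0)\theta$ for all sufficiently large $\theta$.*

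*Proof.* We have
$$x_1(t)=e^{-\lambda t}+\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}e^{-\lambda(t-s)}(u(s)-\theta)\,ds.\tag{22}$$
While $|u|\le U$, this gives $|x_1(t)-1|\le\lambda t+(U+\theta)t^r$, and the other coordinates are $O(t)$ uniformly in $\theta$. Put $t_\theta=(\delta_0/(2\theta))^{1/r}$. For large $\theta$, no coordinate can move by $\delta_0$ before time $t_\theta$, so $|u|\le U$ on $[0,t_\theta]$.

Since $r\ge2$, we can choose $R>1$ with $\frac{\delta_0}2\frac{(R-1)^{r-1}}{(r-1)!}\ge3$. Set $\eta_0=2/(\delta_0R^r)$. If $\theta$ is large and $u\le(1+\eta_0)\theta$ on $[0,1]$, then (22) gives
$$x_1(Rt_\theta)\le1+\eta_0\theta(Rt_\theta)^r-(\theta-U)\,t_\theta^r\,\frac{(R-1)^{r-1}}{(r-1)!}\,e^{-\lambda Rt_\theta}.$$
As $\theta\to\infty$, the right side tends to a limit of at most $1+1-3<0$. This contradicts $h\ge0$ for all large $\theta$. ∎

For (21), safe controllers of this class can therefore achieve a bound $|u|\le\gamma|\theta|+c$, with $c$ independent of $\theta$, exactly when $\gamma>1$. With matched parameters, Theorem 1 attains gain one relative to $\|L_F\psi_{r-1}\|\,\|\tilde\theta\|_{\lambda,t}$.

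## VI. Conclusion

We showed that, with exact state measurements and unconstrained inputs, freedom in the choice of estimator does not require an inflated safe set. When the control coefficient is known and nonvanishing, one scalar margin enforces the original constraint at any relative degree, even with unmatched parameters. The margin's gain with respect to the prediction error can be made arbitrarily close to one, but in general not equal to one. Along bounded trajectories with bounded, uniformly continuous estimates, the known-parameter filter is recovered asymptotically. It remains open how much of this survives under measurement noise or input limits.
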